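# Exact step size threshold of a primal-dual scheme for finite element total variation minimization: all θ ∈ [−1,1] when ατ ≥ 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** The finite element total variation model with fidelity parameter $\alpha$ can be solved by a primal-dual scheme with step size $\tau$, scaling parameter $\sigma$ and combination factor $\theta\in[-1,1]$. Tian and Yuan gave a sufficient condition for its convergence. With $a=\alpha\tau$ and $\lambda=\tau^2\|\nabla\|^2/\sigma$, we show that on every mesh the inequalities
$$-\theta\lambda<a,\qquad (1-a\theta)\lambda<3+3a+a^2,\qquad (1+2\theta)\lambda<4+2a$$
are necessary for convergence for all data and starting points. If $a\ge1$, they are also sufficient for every $\theta\in[-1,1]$. If $a<1$, they are sufficient for $\theta$ outside an explicit interval of length less than $1/6$. In both cases the ergodic $O(1/N)$ rate holds. For every $a>0$ this determines the combination factor with the largest threshold. The proof uses Zames–Falb multipliers containing a power $2/3$. We also show that for each $a<1$ sufficiency fails for some $\theta$ if the dual constraint set may be an arbitrary polytope.

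**Key words.** Total variation minimization, finite element method, primal-dual method, step size, Zames–Falb multiplier, periodic orbit.

## 1. Introduction

The total variation (TV) model of Rudin, Osher and Fatemi [10] asks for the minimizer of
$$E(u):=|Du|(\Omega)+\frac\alpha2\|u-g\|^2_{L^2(\Omega)},\tag{1.1}$$
where $\Omega\subset\mathbb R^d$ is a bounded polyhedral domain, $g\in L^2(\Omega)$ and $\alpha>0$. Following Bartels [2], we take a triangulation of $\Omega$, the space $X$ of continuous piecewise affine functions, and the space $Y$ of piecewise constant vector fields. Let $B\subset Y$ consist of the fields whose Euclidean length is at most one on each element. Minimizing $E$ over $X$ amounts to the saddle-point problem
$$\min_{v_h\in X}\max_{q_h\in B}\ \mathcal E(v_h,q_h):=\frac\alpha2\|v_h-g\|^2_{L^2(\Omega)}+\int_\Omega\nabla v_h\cdot q_h\,\mathrm dx.\tag{1.2}$$

In [2], this problem was solved by the method of Chambolle and Pock [3]. Tian and Yuan [12] studied the version with a combination factor $\theta\in[-1,1]$:
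$$\begin{aligned}u^{n+1}&=\arg\min_{v_h\in X}\Big\{\mathcal E(v_h,p^n)+\frac1{2\tau}\|v_h-u^n\|^2\Big\},\\ p^{n+1}&=\arg\max_{q_h\in B}\Big\{\mathcal E\big(u^{n+1}+\theta(u^{n+1}-u^n),q_h\big)-\frac\sigma{2\tau}\|q_h-p^n\|^2\Big\}.\end{aligned}\tag{1.3}$$
Let $\|\nabla\|$ be the $L^2$ operator norm of $\nabla:X\to Y$, and write throughout
$$a=\alpha\tau,\qquad b=1+a,\qquad\kappa=3+3a+a^2,\qquad\lambda=\tau^2\|\nabla\|^2/\sigma.$$
Theorems 4.3 and 4.5 of [12] give convergence and an ergodic $O(1/N)$ rate provided that
$$\Big(\theta^2+\frac{(1-\theta)^2}{2a}\Big)\lambda<1.\tag{1.4}$$

Several results for more general saddle-point problems also apply to (1.3). The case $\theta=0$ was treated by He, You and Yuan [5]. For $\theta=1$, the classical bound $\lambda<1$ was relaxed to $\lambda<4/3$, see Li and Yan [8], and to the tight bound $\lambda<(4+2a)/3$ by Ma, Cai, Jiang and Han [9]. Without using strong convexity, Banert, Upadhyaya and Giselsson [1] obtained $\lambda<4/(1+2\theta)$ for $\theta>1/2$, and Upadhyaya [13] obtained $\lambda<4\theta(2-\theta)/(1-2\theta+9\theta^2-4\theta^3)$ for $0<\theta\le1/2$. Tapia-Riera, Castera and Papadakis [11] treat a weakly convex setting. In our notation their rule is $(1+2\theta)\lambda<4+2a$ if $a\theta\ge1$, and $(2+a-2a\theta)\lambda<2a^2$ if $0\le a\theta\le1$. None of these bounds allows $\lambda\ge\max\{2,1+2a\}$. We know of no published necessary and sufficient condition that covers all $\theta\in[-1,1]$.

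In this paper we study the condition
$$-\theta\lambda<a,\qquad(1-a\theta)\lambda<\kappa,\qquad(1+2\theta)\lambda<4+2a.\tag{1.5}$$
The outer inequalities express linear stability when the constraint is inactive. The middle one comes from an orbit of period three created by the constraint. Our results are the following.

1. On every mesh, (1.5) is necessary for convergence for all data and starting points (Theorem 5.1).
2. If $a\ge1$, then (1.5) is sufficient for every $\theta\in[-1,1]$. If $a<1$, it is sufficient for $\theta$ outside an explicit interval of length less than $1/6$. In both cases the ergodic $O(1/N)$ rate holds (Theorems 4.5 and 4.6).
3. For every $a>0$, some $\theta\in[-1,1]$ gives convergence for all data and starting points if and only if $\lambda<2+4a+2/(2+a)$ (Corollary 5.3). This is more than twice the best bound $1+2a$ in (1.4).
4. The sufficiency proof applies to any compact convex set $B$. In that generality, (1.5) is sufficient for all $\theta\in[-1,1]$ exactly when $a\ge1$ (Theorem 5.4).

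For $a<1$ and $\theta$ inside the exceptional interval, we do not determine the threshold of (1.3).

Our tool is the multiplier method of Zames and Falb [15], whose discrete form goes back to Willems and Brockett [14]. Lessard, Recht and Packard [7] applied it to optimization algorithms. Short cycles in linearly stable feedback systems appear in [6], and limitations of multipliers at rational frequencies in [16]. The construction of cycles from roots of unity in Theorem 5.4 follows an idea of Goujaud, Taylor and Dieuleveut [4]. The main new ingredient is the family of multipliers in Section 4.3, which closes the exceptional interval when $a\ge1$.

Section 2 collects known facts, and Section 3 describes the scheme and the threshold. Convergence and its rate are proved in Section 4, and sharpness in Section 5. Section 6 relates the threshold to the experiments in [12], and Section 7 concludes.

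## 2. Preliminary

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ scalar product and norm. The adjoint of $\nabla:X\to Y$ is $\nabla^*$, the projection of $g$ onto $X$ is $g_h$, and the projection onto $B$ is $\Pi_Bq_h=q_h/\max\{1,|q_h|\}$.

**Lemma 2.1** ([2]). *The functional $E$ has a unique minimizer in $X$. A function $u_h\in X$ is this minimizer if and only if there is $p_h\in B$ with*
$$\alpha(u_h-g_h)+\nabla^*p_h=0,\qquad(\nabla u_h,q_h-p_h)\le0\quad\forall\,q_h\in B.\tag{2.1}$$

For such a pair, expanding the square in (1.2) gives
$$\mathcal E(v_h,q_h)-E(u_h)=\frac\alpha2\|v_h-u_h\|^2+(\nabla v_h,q_h-p_h).\tag{2.2}$$
We also need the following consequence of von Neumann's minimax theorem.

**Lemma 2.2.** *For a real matrix $(A_{jl})$, either some probability vector $\beta$ satisfies $\sum_j\beta_jA_{jl}\ge0$ for all $l$, or some probability vector $\nu$ satisfies $\sum_lA_{jl}\nu_l<0$ for all $j$.*

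## 3. The Primal-Dual Scheme and Its Threshold

Solving the two subproblems in (1.3) gives the following algorithm.

> **Algorithm 1.** Choose $(u^0,p^0)\in X\times B$, $\tau,\sigma>0$ and $\theta\in[-1,1]$. For $n=0,1,\dots$, compute
> $$bu^{n+1}=u^n+ag_h-\tau\nabla^*p^n,\tag{3.1}$$
> $$p^{n+1}=\Pi_B\Big(p^n+\frac\tau\sigma\nabla\big(u^{n+1}+\theta(u^{n+1}-u^n)\big)\Big).\tag{3.2}$$

The fixed points are the solutions of (2.1). Taking $p^0\in B$ loses nothing, since $p^1\in B$ in any case.

**Remark 3.1.** Fix a solution $(u_h,p_h)$ of (2.1), and set
$$x^n=u^n-u_h,\qquad y^n=\sqrt\sigma\,(p^n-p_h),\qquad K=\tau\sigma^{-1/2}\nabla,$$
so that $\|K\|^2=\lambda$. Let $\psi(y)=-(Ku_h,y)$ on $\sqrt\sigma(B-p_h)$ and $\psi=+\infty$ elsewhere. Then $\psi$ is convex and $\psi\ge0=\psi(0)$. Writing $\delta x^n=x^n-x^{n-1}$, and likewise for other sequences, we obtain
$$bx^{n+1}=x^n-K^*y^n\quad(n\ge0),\tag{3.3}$$
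$$\xi^n:=K(x^n+\theta\,\delta x^n)-\delta y^n\in\partial\psi(y^n)\quad(n\ge1).\tag{3.4}$$

**Remark 3.2.** Define
$$\theta_c=-\frac a{3b},\qquad\theta_o=\frac{1-a-a^2}{2b(3+2a)}=\theta_c+\frac{\kappa}{b(18+12a)}.$$
Comparing the three inequalities in (1.5) shows that (1.5) is equivalent to $\lambda<\Lambda$, where
$$\Lambda=\Lambda(\theta,a):=\begin{cases}-a/\theta,&-1\le\theta\le\theta_c,\\ \kappa/(1-a\theta),&\theta_c\le\theta\le\theta_o,\\ (4+2a)/(1+2\theta),&\theta_o\le\theta\le1.\end{cases}\tag{3.5}$$

**Remark 3.3.** Let $s_*\in(0,3)$ be the positive root of $s^2=8a(3-s)$, and put
$$\theta_-=-\frac a{bs_*},\qquad\theta_+=\theta_c+\frac\kappa{b(8\kappa+3a)}.$$
Then $\theta_-<\theta_c<\theta_+<\theta_o$. We have $b(\theta_+-\theta_c)<1/8$ and
$$b(\theta_c-\theta_-)=\frac{\sqrt{4a^2+6a}-2a}{12}<\frac{2a+1/2}{12}.$$
Hence $\theta_+-\theta_-<1/6$. Sufficiency of (1.5) will be proved under the assumption
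$$a\ge1\qquad\text{or}\qquad\theta\notin(\theta_-,\theta_+).\tag{3.6}$$

## 4. Convergence Analysis for Algorithm 1

We first reduce convergence to two scalar inequalities, and then solve them for all $\lambda<\Lambda$ under (3.6).

### 4.1. A Criterion for Summable Increments

Let $z=\mathrm e^{\mathrm i\omega}$ and $s=|1-z|^2=2-2\cos\omega\in[0,4]$. A *multiplier* is a function
$$M(z)=\sum_{j\in\mathbb Z\setminus\{0\}}\beta_j(1-z^j),\qquad\beta_j\ge0,\quad\sum_jj^2\beta_j<\infty.$$
We associate with it the functions of $s$
$$Q=\frac{\operatorname{Re}[(1-z)M]}s,\qquad R=\frac{\operatorname{Re}[zM]}s.$$
For $M=1-z^j$ these are polynomials with $|Q|\le|j|$ and $0\le Q+R\le j^2/2$. So in general they are continuous on $[0,4]$, and
$$Q(0)=-\sum_jj\beta_j,\qquad Q(0)+R(0)=\frac12\sum_jj^2\beta_j.\tag{4.1}$$
Since $(1-z)^2=-sz$,
$$G:=\frac{\operatorname{Re}[(1+\theta(1-z))(bz-1)M]}s=(a+b\theta s)R-(1-a\theta)Q.$$
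Define
$$F_\lambda:=\frac{(a^2+bs)Q+\lambda G}b=(s-e)Q+(\ell+ks)R,\tag{4.2}$$
where
$$e=\frac{(1-a\theta)\lambda-a^2}b,\qquad\ell=\frac{a\lambda}b,\qquad k=\theta\lambda.$$
We call $M$ a *certificate* for $\lambda$ if $Q\ge0$ and $F_\lambda>0$ on $[0,4]$. This notion involves only $\theta$, $a$ and $\lambda$. Below, $C$ denotes constants that depend only on these three numbers, and
$$D^2=\|u^0-u_h\|^2+\sigma|\Omega|.$$

**Lemma 4.1.** *If a certificate for $\lambda$ exists, then $\sum_{n\ge1}\|\delta x^n\|^2\le CD^2$.*

*Proof.* Since $p^n,p_h\in B$, we have $\|y^n\|\le2D$. As $b>1$, (3.3) and (3.4) give $\|x^n\|,\|\xi^n\|\le CD$, and thus $0\le\psi(y^n)\le(\xi^n,y^n)\le CD^2$ for $n\ge1$.

Fix $N\ge1$. Put $\bar y^n=y^n$ for $0\le n\le N$ and $\bar y^n=0$ for all other $n\in\mathbb Z$. Let $\bar x$ be the solution of $b\bar x^{n+1}=\bar x^n-K^*\bar y^n$ that vanishes for $n\le0$, and put $\bar\xi^n=K(\bar x^n+\theta\,\delta\bar x^n)-\delta\bar y^n$. These sequences are square summable and bounded by $CD$. Moreover,
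$$x^n-\bar x^n=b^{-n}x^0\qquad(0\le n\le N).\tag{4.3}$$

Fix $j\ne0$. If both $n$ and $n+j$ lie in $[1,N]$, then (3.4) and (4.3) give
$$(\bar\xi^n,\bar y^n-\bar y^{n+j})\ge\psi(y^n)-\psi(y^{n+j})-CD^2b^{-n}.$$
On summation over these $n$, all but at most $2|j|$ values of $\psi$ cancel. The left-hand side is nonzero for at most $2|j|+2$ other indices $n$. Its sum over $\mathbb Z$ is therefore at least $-C|j|D^2$, and
$$\Sigma:=\sum_j\beta_j\sum_{n\in\mathbb Z}(\bar\xi^n,\bar y^n-\bar y^{n+j})\ge-CD^2.$$

Write $\bar y^n=\frac1{2\pi}\int_{-\pi}^\pi\hat y\,z^n\,\mathrm d\omega$, and similarly for $\bar x$ and $\bar\xi$. Then
$$K^*\hat y=(1-bz)\hat x,\qquad\hat\xi=(1+\theta(1-\bar z))K\hat x-(1-\bar z)\hat y.$$
With the Hermitian product conjugate-linear in its first argument, this yields
$$\operatorname{Re}(\hat\xi,M\hat y)=-s\big(Q\|\hat y\|^2+G\|\hat x\|^2\big).\tag{4.4}$$
Also $\lambda\|\hat y\|^2\ge|1-bz|^2\|\hat x\|^2=(a^2+bs)\|\hat x\|^2$. Since $Q\ge0$, Parseval's identity gives
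$$-\Sigma\ge\frac b{2\pi\lambda}\int_{-\pi}^\pi sF_\lambda\|\hat x\|^2\,\mathrm d\omega\ge\frac b\lambda\Big(\min_{[0,4]}F_\lambda\Big)\sum_{n\in\mathbb Z}\|\delta\bar x^n\|^2.$$
Now use (4.3) and let $N\to\infty$. ∎

Certificates can be found by working at the threshold itself. By (4.2),
$$F_\lambda=\frac\lambda\Lambda F_\Lambda+\Big(1-\frac\lambda\Lambda\Big)\frac{a^2+bs}b\,Q.\tag{4.5}$$
Consequently, a multiplier with
$$Q>0\quad\text{and}\quad F_\Lambda\ge0\qquad\text{on }(0,4]\tag{4.6}$$
is a certificate for every $\lambda\in(0,\Lambda)$. Indeed, (4.5) gives $F_\lambda>0$ wherever $Q>0$. If $Q(0)=0$, then $F_\lambda(0)=a\lambda R(0)/b>0$ by (4.1).

In Sections 4.2 and 4.3, the numbers $e,\ell,k$ are always evaluated at $\lambda=\Lambda$.

### 4.2. Multipliers with Finitely Many Terms

Direct calculation gives the following table.

| $M$ | $1-z$ | $1-z^{-1}$ | $1-z^{-2}$ | $1-z^{-3}$ |
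|---|---|---|---|---|
| $2Q$ | $s-2$ | $2$ | $4-s$ | $(3-s)(2-s)$ |
| $2R$ | $3-s$ | $-1$ | $0$ | $3-s$ |

In particular, the multiplier
$$M_*=7(1-z)+2(1-z^{-2})+(1-z^{-3})$$
has $2Q=s^2$ and $2R=8(3-s)$.

On the first branch of (3.5) we have $k=-a$, $e=\Lambda/b\in(0,3]$ and $\ell=ae$. Thus
$$F_\Lambda=(s-e)(Q-aR),\tag{4.7}$$
and $e\le s_*$ if and only if $\theta\le\theta_-$.

On the second branch we have $e=3$. Put
$$m:=\ell+3k=\frac{\Lambda(a+3b\theta)}b=\frac{\kappa(a+k)}b.$$
This number increases with $\theta$, vanishes at $\theta_c$, and equals $9/8$ at $\theta_+$. In terms of $m$,
$$F_\Lambda=(3-s)\Big[\Big(a-\frac{mb}\kappa\Big)R-Q\Big]+mR.\tag{4.8}$$

Finally, the identity $b(\ell+4k)=(2+a)(1+2\theta)\Lambda-2(be+a^2)$ shows that
$$\ell+4k\le2(4-e),\quad\text{with equality on the third branch.}\tag{4.9}$$

**Lemma 4.2.** *Let $a>0$ and $\theta\in[-1,1]\setminus(\theta_-,\theta_+)$. Then every $\lambda\in(0,\Lambda)$ has a certificate.*

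*Proof.* We verify (4.6) in three cases.

*Case $\theta\le\theta_-$.* Take $M=M_*+\beta(1-z^{-1})$ with $\beta=(8a(3-e)-e^2)/(2+a)$. This weight is nonnegative because $e\le s_*$. Then $2Q=s^2+2\beta$, and (4.7) gives
$$2F_\Lambda=(s-e)^2(s+e+8a)\ge0.$$

*Case $\theta_+\le\theta\le\theta_o$.* By (4.9), $9\le8m\le12+2\ell$. Choose $\gamma\in[0,1]$ and $\beta\in[0,2\ell]$ with $8m=12-3\gamma+\beta$, and take
$$M=(8-\gamma)(1-z)+(4-2\gamma+\beta)(1-z^{-2})+\gamma(1-z^{-3}).$$
Then $2Q=\gamma s^2+4(1-\gamma)s+\beta(4-s)>0$ on $(0,4]$. Also $2F_\Lambda=(3-s)H$ with $H=8(\ell+ks)-2Q$. The function $H$ is concave, $H(0)=8\ell-4\beta\ge0$ and $H(3)=0$. Hence $(3-s)H\ge0$.

*Case $\theta\ge\theta_o$.* Here $e\le3$ and $\ell+4k=2(4-e)>0$. If $k\le1$, take
$$M=(1-z)+(3-e)(1-z^{-1})+(1-k)(1-z^{-2}).$$
Then $2Q=\ell+ks>0$ and $2R=e-s$, so $F_\Lambda=0$. If $k>1$, take $M=(1-z)+(1-z^{-1})$. Then $2Q=s$ and $2F_\Lambda=(4-s)(\ell/2+(k-1)s)\ge0$. ∎

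### 4.3. Multipliers with a Fractional Power

For $t\ge1$, put $\eta=(t-1)/(t+1)$ and, with the principal branch of the power,
$$M_t(z)=\Big(\frac{1-\eta z^{-3}}{1-\eta}\Big)^{2/3}-\frac23z-\frac13z^{-2}.\tag{4.10}$$
All nonconstant Taylor coefficients of $(1-x)^{2/3}$ are negative, and $M_t(1)=0$. So $M_t$ is a multiplier with geometrically decaying weights.

**Lemma 4.3.** *For $t>1$, the functions $Q$ and $R$ of $M_t$ satisfy:*

- *(a) $Q>0$ on $[0,4]$;*
- *(b) $(3-s)R\ge0$ on $[0,4]$;*
- *(c) $R\ge Q$ on $[0,2]$;*
- *(d) $(3-s)(R-Q)+\dfrac{3(1+2s)}{7(1+t)}R\ge0$ on $[0,4]$.*

*Proof.* Fix $\omega\in(0,\pi]$, and let a prime denote differentiation in $t$. Write
$$W=z\Big(\frac{1-\eta z^{-3}}{1-\eta}\Big)^{2/3}=|W|\mathrm e^{\mathrm i\vartheta},$$
where $\vartheta$ is continuous in $t$ and equals $\omega$ at $t=1$. Powers of $W$ refer to this argument. Then
$$W^{3/2}=\cos\frac{3\omega}2+\mathrm it\sin\frac{3\omega}2,\qquad W'=\frac{\sqrt s\,(3-s)}3\,\mathrm iW^{-1/2},\tag{4.11}$$
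where we used $\sin(3\omega/2)=\sqrt s(3-s)/2$. In particular $|W|\ge1$. The angle $\vartheta$ lies between $\omega$ and $\pi/3$ if $\omega<2\pi/3$, and between $\omega$ and $\pi$ otherwise.

(a) By (4.1), $Q(0)=t-1>0$. For $s>0$,
$$\sqrt s\,Q=\operatorname{Im}[\mathrm e^{\mathrm i\omega/2}M_t]=|W|\sin\Big(\vartheta-\frac\omega2\Big)-\frac13\sin\frac{3\omega}2.$$
If $\omega<2\pi/3$, let $\chi=\min\{\omega/2,\pi/3-\omega/2\}>0$. Then $\vartheta-\omega/2\in[\chi,\pi/3]$ and $\sin(3\omega/2)=\sin3\chi<3\sin\chi$. If $\omega\ge2\pi/3$, then $\vartheta-\omega/2\in[\pi/3,2\pi/3]$ and $\sin(3\omega/2)\le0$. In both cases $Q>0$.

For the remaining claims we may assume $s\notin\{0,3\}$, by continuity. Set
$$\rho=\frac{sR}{3-s},\qquad A=s(R-Q)=\operatorname{Re}[(2-\bar z)W]-\cos2\omega.$$
At $t=1$ we have $\rho=s/3$ and $A=s(2-s)/2$. By (4.11),
$$\rho'=\frac{\sqrt s}3\operatorname{Re}[\mathrm iW^{-1/2}]=\frac{\sqrt s\,\sin(\vartheta/2)}{3|W|^{1/2}},\qquad A'=\frac{\sqrt s\,(3-s)}{3|W|^{1/2}}\,S,\tag{4.12}$$
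where $S=2\sin(\vartheta/2)-\sin(\omega+\vartheta/2)$. For $s\ge1$ we have $\vartheta\in[\pi/3,\pi]$, and so $S\ge0$.

(b) Since $\rho'\ge0$, we have $\rho\ge s/3>0$.

(c) For $1\le s\le2$, (4.12) gives $A\ge s(2-s)/2\ge0$. For $s<1$, the argument $\phi$ of $2-\bar z$ lies in $(0,\pi/6)$, and $\vartheta\in(0,\pi/3)$. Concavity of $\log\cos$ gives
$$\cos(\phi+\vartheta)\ge\cos^{1/3}(3\phi)\,\cos^{2/3}(3\vartheta/2).$$
Together with (4.11), this yields
$$\big(\operatorname{Re}[(2-\bar z)W]\big)^3\ge\operatorname{Re}[(2-\bar z)^3]\cos^2\frac{3\omega}2=(1-s)^4\Big(1+\frac s2\Big)\Big(1-\frac s4\Big)\ge(1-s)^6.$$
Hence $A\ge(1-s)^2-\cos2\omega=s^2/2\ge0$.

(d) The expression in (d) equals $(3-s)f/s$, where
$$f=A+\frac{3(1+2s)}{7(1+t)}\rho.$$
For $s\le2$, the claim follows from (b) and (c). Let $s>2$, and put $J=A+\frac37(1+2s)\rho'$. Then
$$\big((1+t)f\big)'=J+(1+t)A',\qquad f|_{t=1}=J|_{t=1}=\frac{5s(3-s)}{14}.$$
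We know that $(3-s)A'\ge0$. By two integrations in $t$, it therefore suffices to show $(3-s)J'\ge0$. From (4.11) and (4.12),
$$J'=\frac{\sqrt s\,(3-s)}{3|W|^{1/2}}\,(S+U\cos2\vartheta),\qquad U=\frac{(1+2s)\sqrt s}{14|W|^{3/2}}.$$
It remains to prove $S\ge U$.

If $s>3$, then $\vartheta\ge2\pi/3$ and $\omega+\vartheta/2\in[\pi,3\pi/2]$. Hence $S\ge\sqrt3>9/7\ge U$.

If $2<s<3$, write $\vartheta=\pi/3+2\zeta$ with $0\le\zeta\le\pi/6$. Taking real parts in (4.11) and using $|\cos(3\omega/2)|=(s-1)\sqrt{4-s}/2$, we find
$$U=\frac{1+2s}{7(s-1)}\sqrt{\frac s{4-s}}\;\sin3\zeta.$$
The factor in front of $\sin3\zeta$ is log-convex on $[2,3]$, with end values $5/7$ and $\sqrt3/2$. The tangent to $3x-4x^3$ at $x=1/4$ gives $\sin3\zeta\le\frac18+\frac94\sin\zeta$. Thus $U\le0.109+1.95\sin\zeta$. On the other hand, $\pi/2+\vartheta/2\le\omega+\vartheta/2\le\pi$, so
$$S\ge2\sin\frac\vartheta2-\cos\frac\vartheta2=\Big(1-\frac{\sqrt3}2\Big)\cos\zeta+\Big(\sqrt3+\frac12\Big)\sin\zeta\ge0.116+2.23\sin\zeta.$$
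This proves $S\ge U$. ∎

These multipliers cover the values of $\theta$ left out in Lemma 4.2.

**Lemma 4.4.** *Let $a\ge1$ and $\theta\in(\theta_-,\theta_+)$. Then every $\lambda\in(0,\Lambda)$ has a certificate.*

*Proof. Case $\theta_c<\theta<\theta_+$.* Here $0<m<9/8$. Take $M=M_t$ with $t=3/m-1>1$. Since $a\ge1$, we have $b/\kappa\le2/7$. By (4.8) and Lemma 4.3(b) and (d),
$$F_\Lambda\ge(3-s)\Big[\Big(1-\frac{2m}7\Big)R-Q\Big]+mR=(3-s)(R-Q)+\frac m7(1+2s)R\ge0.$$
With Lemma 4.3(a), this gives (4.6).

*Case $\theta_-<\theta\le\theta_c$.* Here (4.7) holds with $s_*<e\le3$, and $s_*>2.3$ because $a\ge1$. As $t\to\infty$,
$$(1-\eta)^{2/3}M_t\to M_\infty:=(1-z^{-3})^{2/3}$$
uniformly on the unit circle. We first work with $M_\infty$ on the interval $1\le s\le4$, where the formulas for $Q$, $R$ and $F_\lambda$ still make sense.

We have $|M_\infty|=|2\sin(3\omega/2)|^{2/3}$. The argument of $zM_\infty$ is $\pi/3$ for $s<3$ and $\pi$ for $s>3$. So the function $Q$ of $M_\infty$ is positive except at $s=3$, where it vanishes. Moreover $H_\infty:=aR-Q$ is given by
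$$sH_\infty=\begin{cases}|M_\infty|\,\big(b/2-\cos(\omega-\pi/3)\big)\ge0,&s\le3,\\ -|M_\infty|\,(b-\cos\omega)\le0,&s\ge3.\end{cases}$$
The first sign uses $b\ge2$. For $M_*$, the function $H_*:=Q-aR$ equals $(s-s_*)(s+s_*+8a)/2$.

For $s_*<s<3$ we have $\pi/2<\omega<2\pi/3$, and
$$\begin{aligned}\frac{\mathrm d}{\mathrm d\omega}\log\frac{H_\infty}{H_*}&\le\cot\frac{3\omega}2+\frac{\sin(\omega-\pi/3)}{1-\cos(\omega-\pi/3)}-\cot\frac\omega2-\frac{2\sin\omega}{s-s_*}\\ &\le-1+(2+\sqrt3)-\frac1{\sqrt3}-\frac{\sqrt3}{0.7}<0.\end{aligned}$$
Thus $H_\infty/H_*$ decreases on $(s_*,3)$.

Fix $\lambda<\Lambda$. We claim that $M_\infty+\beta M_*$ has $F_\lambda>0$ on $[1,4]$ for some $\beta>0$.

- If $e<3$, take $\beta=H_\infty(e)/H_*(e)$. The signs and the monotonicity above give $F_\Lambda=(s-e)(\beta H_*-H_\infty)\ge0$. The claim follows from (4.5).
- If $e=3$, then (4.5) and (4.7) show that the function $F_\lambda$ of $M_\infty$ is positive on $[1,4]\setminus\{3\}$ and zero at $3$. They also show that the function $F_\lambda$ of $M_*$ is positive at $3$. So every sufficiently small $\beta>0$ works.

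Now take $M=(1-\eta)^{2/3}M_t+\beta M_*$. For large $t$, uniform convergence gives $F_\lambda>0$ on $[1,4]$. By Lemma 4.3(a), $Q>0$ on $[0,4]$. On $[0,1]$, both summands of $M$ satisfy $Q-aR\le0$, by Lemma 4.3(b) and (c) and by $s_*>1$. Hence $F_\Lambda\ge0$ there by (4.7), and $F_\lambda>0$ by (4.5). So $M$ is a certificate. ∎

### 4.4. Convergence and Convergence Rate

**Theorem 4.5** (Convergence). *Let $\theta\in[-1,1]$, and assume (1.5) and (3.6). For every $g\in L^2(\Omega)$ and every starting point, the iterates of Algorithm 1 converge to a solution of (2.1). In particular, $u^n$ converges to the minimizer of $E$ in $X$.*

*Proof.* Lemma 4.2 or 4.4 supplies a certificate, so Lemma 4.1 applies. Put $w^n=\delta x^{n+1}-\theta\,\delta x^n$. By (3.3) and (3.4),
$$(\xi^n,y^n)=-(x^{n+1}-w^n,\ ax^{n+1}+\delta x^{n+1})-(\delta y^n,y^n).$$
Let $V_n=\|x^{n+1}\|^2+\|y^n\|^2$. We use $2(\delta y^n,y^n)=\|y^n\|^2-\|y^{n-1}\|^2+\|\delta y^n\|^2$, the same identity for $x^{n+1}$, and $2(w^n,x^{n+1})\le\|w^n\|^2+\|x^{n+1}\|^2$. The result is
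$$V_n-V_{n-1}+\|\delta y^n\|^2+2(\xi^n,y^n)+a\|x^{n+1}\|^2\le C\big(\|\delta x^n\|^2+\|\delta x^{n+1}\|^2\big).\tag{4.13}$$
Since $(\xi^n,y^n)\ge0$ and the right-hand side is summable, $V_n$ converges and
$$\sum_{n\ge1}\Big(\|\delta y^n\|^2+(\xi^n,y^n)+a\|x^n\|^2\Big)\le CD^2.\tag{4.14}$$

The iterates are bounded and their increments tend to zero. As the iteration map is continuous, they have a cluster point that solves (2.1). Choose this point as $(u_h,p_h)$ in Remark 3.1. Then $V_n$ tends to zero along a subsequence, and hence along the whole sequence. ∎

**Theorem 4.6** (Convergence rate in the ergodic sense). *Under the assumptions of Theorem 4.5, the averages $\tilde u_N=\frac1N\sum_{n=1}^Nu^n$ satisfy*
$$E(\tilde u_N)-E(u_h)\le\frac{C}{N\tau}\big(\|u^0-u_h\|^2+\sigma|\Omega|\big),$$
*where $C$ depends only on $\theta$, $a$ and $\lambda$.*

*Proof.* Let $q_h\in B$ and $y=\sqrt\sigma(q_h-p_h)$. By (3.4) and $\psi\ge0$, we have $\psi(y)\ge(\xi^n,y-y^n)$. So (2.2) gives
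$$\begin{aligned}\tau\big(\mathcal E(u^n,q_h)-E(u_h)\big)&=\frac a2\|x^n\|^2+(Kx^n,y)-\psi(y)\\ &\le\frac a2\|x^n\|^2+(\xi^n,y^n)+(\delta y^n-\theta K\delta x^n,y).\end{aligned}$$
Sum over $n=1,\dots,N$. The last term telescopes to at most $CD^2$, and (4.14) bounds the others. Now use convexity of $\mathcal E(\cdot,q_h)$ and maximize over $q_h$. ∎

## 5. Sharpness of the Step Size Condition

### 5.1. Necessity on Every Mesh

**Theorem 5.1** (Non-convergence). *Fix any triangulation, any $\alpha,\tau,\sigma>0$ and any $\theta\in[-1,1]$. If (1.5) fails, there are $g\in X$ and $(u^0,p^0)\in X\times B$ for which $u^n$ does not converge.*

*Proof.* For $\gamma\in\mathbb R$ and $\nu_0\ge0$, consider the scalar recursion
$$br_{n+1}=r_n+\lambda\nu_n,\qquad\nu_{n+1}=\max\{0,c_{n+1}\},\tag{5.1}$$
where $c_{n+1}=\gamma+(1-\theta\lambda)\nu_n-(1-a\theta)r_{n+1}$.

Every bounded orbit of (5.1) yields an orbit of Algorithm 1. To see this, take $\varphi\in X\setminus\{0\}$ with $\nabla^*\nabla\varphi=\|\nabla\|^2\varphi$. Let $\mathbf n=\nabla\varphi/|\nabla\varphi|$ where $\nabla\varphi\ne0$, and $\mathbf n=0$ elsewhere. Choose $\epsilon>0$ with $\epsilon\nu_n|\nabla\varphi|\le2$ on $\Omega$ for all $n$, and set
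$$g=\frac1\alpha\nabla^*\mathbf n-\frac{\epsilon\sigma\gamma}\tau\varphi,\qquad u^n=\frac{\epsilon\sigma}\tau(r_n-\gamma)\varphi,\qquad p^n=\mathbf n-\epsilon\nu_n\nabla\varphi\in B.$$
Then (3.1) is the first equation in (5.1). The argument of $\Pi_B$ in (3.2) equals $\mathbf n-\epsilon c_{n+1}\nabla\varphi$. Its projection is $\mathbf n$ if $c_{n+1}\le0$, and it already lies in $B$ if $c_{n+1}>0$. So (3.2) holds too. It remains to find a bounded orbit for which $r_n$ does not converge.

For $P\in\{2,3\}$, consider the $P$-periodic sequences given by
$$\nu_0=1,\qquad\nu_j=0\ \ (0<j<P),\qquad r_j=\frac{\lambda b^{P-j}}{b^P-1}\ \ (1\le j\le P),$$
and let $\gamma=1+(1-a\theta)r_P$. The first equation in (5.1) holds, and $c_P=1$. So these sequences form an orbit if $c_j\le0$ for $0<j<P$.

*Case 1: $(1+2\theta)\lambda\ge4+2a$.* For $P=2$ we get $c_1=2-(1+2\theta)\lambda/(2+a)\le0$.

*Case 2: $(1-a\theta)\lambda\ge\kappa$ and $-\theta\lambda\le a$.* For $P=3$ we get
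$$c_2=1-\frac{(1-a\theta)\lambda}\kappa\le0,\qquad c_1=2-\theta\lambda-(2+a)\frac{(1-a\theta)\lambda}\kappa\le-\theta\lambda-a\le0.$$

*Case 3: $-\theta\lambda\ge a$ and $(1+2\theta)\lambda<4+2a$.* Take $\gamma=1$ and $r_0=\nu_0=0$. Then $r_n\ge0$, and since $\theta<0$,
$$\nu_{n+1}\le1+(1-\theta\lambda)\nu_n.\tag{5.2}$$

We first show that the orbit is bounded. If $\nu_j,\nu_{j+1}>0$, eliminating $r$ gives
$$b\nu_{j+1}-\big(1+b-(1+\theta)\lambda\big)\nu_j+(1-\theta\lambda)\nu_{j-1}=a.$$
Choose an integer $L\ge2$ with $2\cos(\pi/L)\ge(1+b)/b$. As $\theta\ge-1$ and $1-\theta\lambda\ge b$, the last equation implies
$$\nu_{j+1}-2\cos(\pi/L)\,\nu_j+\nu_{j-1}\le1.$$
Suppose that $\nu_{n+1},\dots,\nu_{n+L}>0$. Multiply the inequality for $j=n+i$ by $\sin(i\pi/L)$ and sum over $0<i<L$. This gives $\sin(\pi/L)(\nu_n+\nu_{n+L})\le L$. If instead one of these terms vanishes, (5.2) bounds $\nu_{n+L}$ independently of $n$. So $\nu_n$ is bounded, and so is $r_n$.

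The affine branch $\nu_{n+1}=c_{n+1}$ of (5.1) has the characteristic polynomial
$$bx^2-\big(1+b-(1+\theta)\lambda\big)x+1-\theta\lambda.$$
It is positive at $x=\pm1$, and the product of its roots is at least one. Hence both roots have modulus at least one.

Suppose that $r_n$ converges. Then so does $\nu_n$, and the limit is a fixed point of (5.1). Its second component is positive, since $\nu=0$ would force $r=0$ and $c=1$. So the orbit eventually follows the affine branch, and by the location of the roots it must reach the fixed point exactly. The affine branch is invertible, so this fixed point has no preimage other than itself. This contradicts $\nu_0=0$.

The three cases cover every way in which (1.5) can fail. ∎

Theorems 4.5 and 5.1 together give the main result.

**Theorem 5.2** (Exact threshold). *Fix any triangulation and $\theta\in[-1,1]$. Suppose that $\alpha\tau\ge1$ or that $\theta\notin(\theta_-,\theta_+)$. Then Algorithm 1 converges for all data and all starting points if and only if*
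$$\frac{\tau^2\|\nabla\|^2}\sigma<\Lambda(\theta,\alpha\tau).$$

**Corollary 5.3** (Optimal combination factor). *For every triangulation and every $a>0$, some $\theta\in[-1,1]$ makes Algorithm 1 converge for all data and starting points if and only if*
$$\lambda<2+4a+\frac2{2+a}.$$
*In that case $\theta=\theta_o$ does so.*

*Proof.* By (3.5), $\Lambda(\cdot,a)$ attains its maximum at $\theta_o$, with the stated value. Theorem 5.1 applies to every $\theta$, and Theorem 4.5 applies to $\theta_o>\theta_+$. ∎

### 5.2. The Role of the Restriction ατ ≥ 1

The proof of Theorem 4.5 uses only that $X$ and $Y$ are Euclidean spaces, $\nabla$ is linear, and $B$ is compact and convex. In that setting, $|\Omega|$ is replaced by the squared diameter of $B$. The next theorem shows that the constant $1$ in (3.6) is then optimal.

**Theorem 5.4.** *Let $0<a<1$ and $\theta=\theta_c$. There is $\lambda<\Lambda(\theta_c,a)=3b$ such that (3.1)–(3.2) has a nonconstant periodic orbit, with $g=0$, with $\nabla$ replaced by a multiple of the identity of a Euclidean space, and with $B$ replaced by a polytope.*

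*Proof.* For $N\ge2$, let $\lambda=3b(1-1/N)$ and $z_l=\mathrm e^{2\pi\mathrm il/N}$. For $0<j,l<N$, let $A_{jl}$ be the value of $bsF_\lambda/(a^2+bs)$ at $z_l$ for the multiplier $1-z^j$.

Suppose that the second alternative of Lemma 2.2 holds for some $N$. In $\mathbb C^{N-1}$, viewed as a real space, take $K=\sqrt\lambda\,I$ and
$$y^n=\big(\sqrt{\nu_l}\,z_l^n\big)_l,\qquad x^n=\Big(\frac{\sqrt{\lambda\nu_l}\,z_l^n}{1-bz_l}\Big)_l.$$
Then (3.3) holds. Define $\xi^n$ by the formula in (3.4). The calculation (4.4) gives
$$(\xi^n,y^n-y^{n+j})=-\sum_lA_{jl}\nu_l>0\qquad(0<j<N).$$
So $\xi^n$ lies in the normal cone at $y^n$ of the convex hull of $y^1,\dots,y^N$. Thus $u^n=x^n$, $p^n=y^n/\sqrt\sigma$ is the required orbit, with $B$ the convex hull of the points $p^n$.

Suppose now that the first alternative holds for all $N$, with vectors $\beta^{(N)}$. Extend each of them periodically, with $\beta^{(N)}_0=0$. Along a subsequence, $\beta_j^{(N)}\to c_j$ for every $j\in\mathbb Z$. Here $c_j\ge0$, $c_0=0$ and $\sum_jc_j\le1$. Put $M=1-\sum_jc_jz^j$.

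The function $sF_\lambda$ of $\sum_{0<j<N}\beta^{(N)}_j(1-z^j)$ is nonnegative at all $N$-th roots of unity. Average it over these roots against a fixed nonnegative trigonometric polynomial. For large $N$, the average involves $\beta_j^{(N)}$ only for $j$ in a fixed finite set, and it converges to the corresponding mean over the circle for $M$ and $\lambda=3b$. By (4.7), we conclude that
$$(3-s)\operatorname{Re}[(bz-1)M]\ge0\qquad\text{for }|z|=1.\tag{5.3}$$

The factor $3-s$ changes sign at $w=\mathrm e^{2\pi\mathrm i/3}$, so $\operatorname{Re}[(bw-1)M(w)]=0$. The number $M(w)$ is a convex combination of $0$, $1$, $1-w$ and $1-\bar w$. Each of the last three has negative real part after multiplication by $bw-1$. Hence $\sum_jc_j=1$, and $c_j=0$ unless $3$ divides $j$.

Let $3n$ be the greatest common divisor of the indices $j$ with $c_j>0$. Let $n'$ be the odd number in $\{n,n+1\}$, and take $\omega=n'\pi/(3n)\in[\pi/3,\pi/2]$. Then $z^{3n}=-1$, so $M(z)$ is real and positive. Since $b<2$,
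$$\operatorname{Re}[(bz-1)M]=(b\cos\omega-1)M<0.$$
As $s\le2$, this contradicts (5.3). ∎

## 6. Examples

We evaluate the threshold for some parameter values. No new computations with the algorithm are reported.

**Example 6.1.** For $a=1$, the bounds on $\lambda$ are as follows, rounded to two decimals.

| $\theta$ | $-1$ | $-1/2$ | $-1/6$ | $-1/10$ | $-1/20$ | $0$ | $1/3$ | $1$ |
|---|---|---|---|---|---|---|---|---|
| Condition (1.4) | 0.33 | 0.73 | 1.41 | 1.63 | 1.81 | 2 | 3 | 1 |
| Exact threshold | 1 | 2 | 6 | 6.36 | 6.67 | 6 | 3.6 | 2 |

**Example 6.2.** The first experiment in [12] has $\alpha=200$, $\sigma=1$ and $\|\nabla\|^2\approx10^5$, so $\lambda\approx2.5a^2$. Condition (1.4) allows steps up to $\tau\approx5.7\cdot10^{-3}$, at $\theta\approx0.3$. There $a\approx1.15$, which is in the range where Theorem 5.2 covers every $\theta$. By Corollary 5.3, the exact limit is $\tau\approx1.04\cdot10^{-2}$, at $\theta\approx-0.12$.

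**Example 6.3.** In Table 1 of [12], $a\le1/3$ and $\theta\le-0.2<\theta_-$. The exact condition is therefore $|\theta|\tau<\alpha\sigma/\|\nabla\|^2$, which involves $\theta$ and $\tau$ only through their product. The reported runs of Algorithm 1 fit this form: all failures have $|\theta|\tau\ge1/8000$, and all convergent runs have $|\theta|\tau\le1/9600$.

## 7. Conclusions

For $\alpha\tau\ge1$, the three inequalities (1.5) characterize convergence of the primal-dual scheme for all data and starting points, on every mesh and for every $\theta\in[-1,1]$. For $\alpha\tau<1$, they do so outside the interval $(\theta_-,\theta_+)$, which is enough to identify the combination factor with the largest threshold. The ergodic $O(1/N)$ rate holds in both cases.

The case $\alpha\tau<1$ with $\theta\in(\theta_-,\theta_+)$ remains open for the TV model. It arises when the mesh is refined with $\sigma$ fixed, and the endpoints then tend to $0$ and $1/8$. By Theorem 5.4, a proof that (1.5) is sufficient throughout this interval would have to use the particular structure of $\nabla$ and $B$.
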